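# Cross-Dock Trailer Scheduling on Partial Time Networks: A Constraint Deletion Approach

Claude

*Autonomous unpublished manuscript*

Ojha and Erera (2023) schedule inbound trailers and dock workers at a cross-dock by dynamic discretization discovery (DDD). Their main theorem states that a model on a partial time-expanded network is a relaxation of the complete model, provided that time data are integral and all doors share a set of time points containing the trailer arrival times. This paper gives a short proof under the same hypotheses. Within the planning horizon, the partial model is the complete model with some capacity constraints deleted and some dominated variables removed. The proof considers one variable at a time, treats doors and workers together, and needs no case analysis. It also shows that refining the network never weakens the bound. We then recover the convergence theorem: on a feasible instance, with exact solves and feasible incumbents, the algorithm finds an optimal schedule after at most $T+1-\Phi$ refinements, where $T$ is the horizon and $\Phi$ is the number of distinct arrival times.

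*Key words:* cross-docking, trailer scheduling, dynamic discretization discovery, time-indexed formulations, dominance

## 1. Introduction

At a less-than-truckload cross-dock, inbound trailers compete for unloading doors and for dock workers. A trailer that waits for either can delay every outbound load to which it contributes freight. The *cross-dock trailer scheduling problem with workforce constraints* (XDTS-W) of Ojha and Erera (2023) asks for a door, a team size and a start time for each trailer that minimize the total outbound delay.

A time-indexed model of XDTS-W is large. Ojha and Erera therefore solve a smaller model, XDTS-W-LB, which uses only some of the time points, and they add points until optimality is certified. The method rests on their Theorem 2, which says that XDTS-W-LB is a relaxation of XDTS-W. This needs proof because the smaller model forbids most start times. Rounding a schedule can give many trailers the same start, while the door and workforce capacities stay as they were.

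The contributions of this paper are the following.

1. We prove the relaxation theorem, under its original hypotheses, from two observations. Each capacity constraint of XDTS-W-LB is a constraint of XDTS-W under a different time label. Once the other capacity constraints are deleted, each omitted variable is dominated by a retained one.
2. The same argument identifies the bound exactly when unloading must finish within the horizon. It is the optimal value of XDTS-W with capacity enforced only in the unit period just before each retained time point. The identity also holds for the linear-programming relaxations.
3. We deduce the convergence result (Theorem 3 of Ojha and Erera) for feasible instances, exact solves and feasible incumbents. Its bound counts refinements of the network, and an example shows that the number of solves can be larger by one.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the two theorems, and Section 5 concludes. The proofs are in the Appendix and use no outside results.

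## 2. Literature Review

**Cross-dock Trailer Scheduling.** Tadumadze et al. (2019) study the joint scheduling of trucks and unloading workers. The model of Ojha and Erera (2023) has door-dependent processing times and time-indexed capacity constraints in the style of Sousa and Wolsey (1992).

The only earlier proof of the relaxation theorem known to us is that of Ojha and Erera. They round down the start times of a feasible schedule and first give a lemma on trailers whose starts then coincide. They verify the door constraints by classifying the trailers at a door relative to two consecutive time points. For the workforce constraints they argue separately by contradiction, dividing the active trailers into three sets and constructing an overloaded time that depends on the schedule.

We use their rounding map, and the condition $s<\tau\le c$ used below already occurs in their door argument. Our observation is that this condition describes the constraint matrices of both models. The lemma, the classification and the separate workforce argument can then be dropped.

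**Dynamic Discretization Discovery.** Boland et al. (2017) introduced DDD for service network design, with shortened arcs and a lower bound obtained by rounding times down. Helber, Bachtler, and Wüllner (2026, Lemma 3.2) give a brief relaxation proof for that problem. Feasibility there concerns time windows and travel times, with no hard limit on simultaneous resource use. Van Dyk and Koenemann (2023) handle hard arc and storage limits by enlarging the capacities in the partial network. Riedler et al. (2017) iteratively refine a time-bucket relaxation of a resource-constrained project scheduling problem.

**Resource-Constrained Scheduling.** We borrow two standard ideas from project scheduling. One is dominance by shifting an activity earlier (see Sprecher, Kolisch, and Drexl 1995). The other, used only for convergence, is that resource limits need only be checked at the events of a schedule (see Koné et al. 2011).

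## 3. The Trailer and Workforce Scheduling Problem

### 3.1. Problem Description

An instance has finite sets of inbound trailers $I$, unloading doors $U$, loading doors $L$ and positive team sizes $M$, together with $Q$ workers. The time points are $\widehat{\mathcal T}=\{0,1,\dots,T\}$. Trailer $i$ arrives at time $r_i\in\widehat{\mathcal T}$ and carries freight for the loading doors $D_i\subseteq L$. Unloading it at door $u$ with $m$ workers takes a nonnegative integer time $\rho_u^{im}$. Loading door $\ell$ has deadline $d_\ell$.

An *assignment* $a=(i_a,m_a,u_a,s_a)$ consists of a trailer, a team size, an unloading door and an integer start time. Its completion time is $c_a=s_a+\rho_{u_a}^{i_am_a}$, and we require $r_{i_a}\le s_a$ and $c_a\le T$. The assignment corresponds to the arc from $(u_a,s_a)$ to $(u_a,c_a)$ in the complete time-expanded network, whose node set is $U\times\widehat{\mathcal T}$.

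### 3.2. A Mixed-Integer Programming Formulation

Let $x_a$ indicate that assignment $a$ is selected, and let $z_\ell$ be the delay at loading door $\ell$. In this notation, XDTS-W is

$$
\begin{aligned}
\text{Minimize}\quad &\sum_{\ell\in L}z_\ell &&&&\text{(1a)}\\
\text{s.t.}\quad &\sum_{a:\ i_a=i}x_a=1 &&\forall\, i\in I &&\text{(1b)}\\
&\sum_{a:\ i_a=i}c_ax_a-z_\ell\le d_\ell &&\forall\, i\in I,\ \ell\in D_i &&\text{(1c)}\\
&\sum_{a:\ u_a=u,\ s_a\le t<c_a}x_a\le 1 &&\forall\, u\in U,\ t\in\widehat{\mathcal T} &&\text{(1d)}\\
&\sum_{a:\ s_a\le t<c_a}m_ax_a\le Q &&\forall\, t\in\widehat{\mathcal T} &&\text{(1e)}\\
&x\ \text{binary},\quad z\ge0. &&&&\text{(1f)}
\end{aligned}
$$

We call (1d) and (1e) the *capacity constraints*. We write $v(\cdot)$ for the optimal value of a model, with $v=+\infty$ if the model is infeasible.

## 4. Proof Methodology

Section 4.1 defines the partial model and states the relaxation theorem. Section 4.2 applies it to the DDD algorithm.

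### 4.1. Relaxation of XDTS-W

A partial network has its nodes in $U\times\widehat{\mathcal T}$. Ojha and Erera impose three properties on it.

**Property 1** *Every arrival time $r_i$ is a time point at every unloading door.*

**Property 2** *Each assignment that starts at a node has an arc. The arc ends at the last time point of that door that does not exceed the true completion time.*

**Property 3** *All unloading doors share one set of time points $\mathcal T$.*

For $s\ge\min\mathcal T$, write $\lfloor s\rfloor=\max\{t\in\mathcal T:t\le s\}$. The arc of assignment $a$ then ends at $\lfloor c_a\rfloor$. The model **XDTS-W-LB** is obtained from (1) by two changes:

- Only the variables $x_a$ with $s_a\in\mathcal T$ are kept.
- Constraints (1d) and (1e) are imposed for $t\in\mathcal T$, with the condition $s_a\le t<c_a$ replaced by $s_a\le t<\lfloor c_a\rfloor$.

Constraints (1c) keep the true completion times $c_a$.

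To compare the two models, we label each period by its end instead of its beginning. Let $C(\tau)$ denote the constraints

$$
\sum_{a:\ u_a=u,\ s_a<\tau\le c_a}x_a\le1\quad\forall\,u\in U,
\qquad\qquad
\sum_{a:\ s_a<\tau\le c_a}m_ax_a\le Q. \tag{2}
$$

For $\tau=1,\dots,T$, these are (1d) and (1e) at $t=\tau-1$. The sums are empty for $\tau=0$ in (2) and for $t=T$ in (1). Hence the capacity constraints of XDTS-W are $C(\tau)$ for $\tau\in\widehat{\mathcal T}$.

Define $R(\mathcal T)$ to be XDTS-W, with all its variables, after deleting $C(\tau)$ for every $\tau\notin\mathcal T$.

**Theorem 1** *Suppose the partial network satisfies Properties 1–3. Rounding start times down to $\mathcal T$ turns every feasible solution of $R(\mathcal T)$, and in particular every feasible solution of XDTS-W, into a feasible solution of XDTS-W-LB with the same objective value. Thus XDTS-W-LB is a relaxation of XDTS-W. Moreover,*

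$$
v(\text{XDTS-W-LB})=v(R(\mathcal T))\le v(\text{XDTS-W}). \tag{3}
$$

*The same statements hold for the linear-programming relaxations of the three models.*

*Proof* See Appendix 6.1.

For example, let $\mathcal T=\{0,3,6,10\}$, and let a trailer start at time 4 and take 6 time units. In $R(\mathcal T)$ it appears in $C(6)$ and $C(10)$. After rounding, it runs from 3 to 9 and appears only in $C(6)$. In the partial network its arc runs from 3 to 6, so XDTS-W-LB counts it only at $t=3$. The constraints with label $t=3$ are exactly $C(6)$.

Adding a time point to $\mathcal T$ only adds constraints to $R(\mathcal T)$. By (3), refinement therefore never decreases the lower bound.

**Remark on the horizon.** Read literally, Property 2 of Ojha and Erera also creates arcs in the partial network for unloadings whose true completion time exceeds $T$. The extra variables can be set to zero, so the relaxation statement and the lower bound in Theorem 1 hold for that version too. The equality in (3) refers to the model without them.

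### 4.2. The DDD Algorithm

The following is the algorithm of Ojha and Erera without its optional time and iteration limits. It starts from any $\mathcal T\subseteq\widehat{\mathcal T}$ that contains all arrival times.

**Algorithm 1**

1. Solve XDTS-W-LB to optimality.
2. If $c_a\in\mathcal T$ for every selected assignment $a$, return this solution.
3. Try to construct a feasible solution of XDTS-W. If the best one found so far has value $v(\text{XDTS-W-LB})$, return it.
4. Add the completion times of the selected assignments to $\mathcal T$, increase the iteration counter, and go to Step 1.

Ojha and Erera perform Step 3 with a worker dispatch model. Any procedure may be used, as long as only feasible solutions of XDTS-W are accepted.

**Theorem 2** *Suppose XDTS-W is feasible, and let $\Phi$ be the number of distinct arrival times. Algorithm 1 returns an optimal solution of XDTS-W after at most $T+1-\Phi$ iterations, counted as executions of Step 4.*

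*Proof* See Appendix 6.2.

The original algorithm also advances its counter only when it refines the network, and the original proof counts the same quantity. Appendix 6.3 shows that the bound is attained and that it would be false as a bound on executions of Step 1.

If the extra arcs of the preceding remark are allowed, our proof applies whenever all added time points lie in $\widehat{\mathcal T}$. The original proof uses that assumption as well.

## 5. Conclusion and Future Directions

On a common set of time points containing all arrivals, shortening the unloading arcs amounts to deleting capacity constraints, and restricting the start times then costs nothing. In this setting DDD is a constraint generation method that carries only the variables it needs.

The proof uses the objective only through the fact that an earlier completion is never more costly. It therefore also applies with hard unloading deadlines and nonnegative penalties for late shipments, the variant that Ojha and Erera take from Tadumadze et al. (2019).

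Identity (3) suggests adding a time point $\tau$ only when the current schedule violates $C(\tau)$, instead of adding one for every shortened arc. We have not tested whether this reduces computation time.

## References

Boland N, Hewitt M, Marshall L, Savelsbergh M, 2017 *The continuous-time service network design problem.* Operations Research 65(5):1303–1321.

Helber A, Bachtler O, Wüllner T, 2026 *Optimal refinement in dynamic discretisation discovery for continuous-time service network design.* arXiv:2609.39269.

Koné O, Artigues C, Lopez P, Mongeau M, 2011 *Event-based MILP models for resource-constrained project scheduling problems.* Computers & Operations Research 38(1):3–13.

Ojha R, Erera A, 2023 *Cross-dock trailer scheduling with workforce constraints: A dynamic discretization discovery approach.* Preprint, Optimization Online, https://optimization-online.org/?p=24711.

Riedler M, Jatschka T, Maschler J, Raidl GR, 2017 *An iterative time-bucket refinement algorithm for a high resolution resource-constrained project scheduling problem.* Technical Report AC-TR-17-001, TU Wien.

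Sousa JP, Wolsey LA, 1992 *A time indexed formulation of non-preemptive single machine scheduling problems.* Mathematical Programming 54(1):353–367.

Sprecher A, Kolisch R, Drexl A, 1995 *Semi-active, active, and non-delay schedules for the resource-constrained project scheduling problem.* European Journal of Operational Research 80(1):94–102.

Tadumadze G, Boysen N, Emde S, Weidinger F, 2019 *Integrated truck and workforce scheduling to accelerate the unloading of trucks.* European Journal of Operational Research 278(1):343–362.

Van Dyk M, Koenemann J, 2023 *Dynamic discretization discovery under hard node storage constraints.* arXiv:2303.01419.

## 6. Appendix

### 6.1. Proof of Theorem 1

*The constraints agree.* Let $t<\tau$ be consecutive points of $\mathcal T$. For an assignment with $s_a\in\mathcal T$,

$$
s_a\le t<\lfloor c_a\rfloor\iff s_a<\tau\le c_a .
$$

So the capacity constraints of XDTS-W-LB at $t$ are $C(\tau)$, restricted to the retained variables. Those at $t=\max\mathcal T$ have empty sums, as does $C(\min\mathcal T)$. Hence XDTS-W-LB is $R(\mathcal T)$ with $x_a$ fixed to zero whenever $s_a\notin\mathcal T$.

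*The omitted variables are dominated.* Given an assignment $a$ with $s_a\notin\mathcal T$, let $b$ have the same trailer, team and door, and start time $s_b=\lfloor s_a\rfloor$. This is an assignment, since $r_{i_a}\in\mathcal T$ gives $s_b\ge r_{i_a}$, and $c_b\le c_a$. No point of $\mathcal T$ lies in $(s_b,s_a]$, so for every $\tau\in\mathcal T$,

$$
s_b<\tau\le c_b\ \Longrightarrow\ s_a<\tau\le c_a .
$$

Transferring the value of $x_a$ to $x_b$, with $z$ unchanged, therefore increases no left-hand side of (1c) or of $C(\tau)$ for $\tau\in\mathcal T$. It preserves the objective value and (1b). By (1b), it also keeps $x$ binary, or in $[0,1]$ for the linear-programming relaxation.

Making all these transfers turns a feasible solution of $R(\mathcal T)$ into one of XDTS-W-LB, so the two models have the same optimal value. Finally, $R(\mathcal T)$ is XDTS-W with constraints deleted, which gives the remaining claims. □

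### 6.2. Proof of Theorem 2

By Theorem 1, the model in Step 1 is feasible and its value is at most $v(\text{XDTS-W})$. A solution returned in Step 3 is therefore optimal. So is a solution returned in Step 2, provided that it satisfies $C(\tau)$ for all $\tau\in\widehat{\mathcal T}$.

To check this, fix $\tau$ and consider the selected assignments with $s_a<\tau\le c_a$. If there are none, $C(\tau)$ holds. Otherwise, let $\tau'$ be their earliest completion time. All of them satisfy $s_a<\tau'\le c_a$, so all of them appear in $C(\tau')$. The test in Step 2 gives $\tau'\in\mathcal T$, so $C(\tau')$ holds by the first part of Appendix 6.1. Hence $C(\tau)$ holds too.

Step 4 is reached only when some selected completion time is outside $\mathcal T$. Each execution therefore removes a point from $\widehat{\mathcal T}\setminus\mathcal T$, which initially has at most $T+1-\Phi$ elements. □

### 6.3. Example for Theorem 2

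Take two trailers arriving at time 0, two unloading doors, $M=\{1\}$, $Q=2$ and $T=1$. All processing times equal 1, and both trailers serve one loading door with deadline 1. The optimal value is 0, attained by using both doors, and $T+1-\Phi=1$.

For $\mathcal T=\{0\}$, the capacity constraints of XDTS-W-LB are empty, so Step 1 may put both trailers at the same door at time 0. The test in Step 2 fails. If Step 3 keeps the door choices, as the worker dispatch model does, it cannot find a feasible solution of value 0. The algorithm then makes one refinement and solves XDTS-W-LB twice.

The example also shows why feasibility is required explicitly in Step 3. The worker dispatch model, as written, orders two trailers at a door only when their start times in XDTS-W-LB differ. Ties must be broken before it is solved, since otherwise it could leave both trailers here at the same door at time 0.
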